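\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rl}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}

\title{Building antimatroids from an expert\\ who makes persistent random errors}
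\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the design of computer-aided educational systems, an antimatroid of knowledge
states is built by asking an expert which Horn rules it satisfies. Doignon and
Falmagne asked whether this can be done when the expert makes errors. We answer the
question for independent and persistent errors, which cannot be removed by repeating
a query. Our algorithms are polynomial in the size of the representation $\cA(\cR)$
of Yoshikawa, Hirai, and Makino, which can be exponentially smaller than every Horn
formula for the same family.

For any known error rate below $1/2$, we prove three results. First, in any
sufficiently large batch of distinct sets chosen independently of the errors, the
answers about all but a small fraction of the sets can be corrected. Second, the
expert and unlabeled samples from an arbitrary distribution suffice to build an
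antimatroid that approximates the target, apart from sets whose individual
probability exceeds an inverse polynomial. Third, with a correct equivalence oracle
that does not see the expert's answers, the target can be identified exactly. If
counterexamples name a state and a question, then exact identification is possible
even when the error rates are unknown and vary from query to query, subject only to a
known bound below $1/2$.
\end{abstract}

\begin{quote}
{\bf Keywords:} Antimatroids; Horn rules; Learning spaces; Query learning;
Persistent noise; Educational systems
\end{quote}

\section{Introduction}

A family $\cL$ of subsets of a finite set $Q$ is an {\em antimatroid} if it contains
$\emptyset$, it is closed under union, and each of its nonempty members $X$ has an
element $x$ with $X\setminus\{x\}\in\cL$. In Knowledge Space Theory (KST)
antimatroids are known as {\em learning spaces}~\cite{FD}. There $Q$ is a set of
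questions, and the members of $\cL$, called {\em states}, are the sets of questions
that a learner may be able to solve.

A {\em (Horn) rule} is a pair $(A,q)$ with $A\subseteq Q$ and $q\in Q\setminus A$.
It {\em accepts} a set $X$ unless $q\in X$ and $X\cap A=\emptyset$. It is an
{\em implicate} of $\cL$ if it accepts every state. The sets accepted by all rules
of a set $\cR$ form a union-closed family $\cK(\cR)$. This family contains a largest
antimatroid $\cA(\cR)$, which consists of the sets that can be reached from
$\emptyset$ inside $\cK(\cR)$ by adding one element at a time. Yoshikawa, Hirai, and
Makino~\cite{YHM} developed the algorithmic theory of this representation. They
showed that the largest member of $\cA(\cR)$ inside a set $X$, which we denote by
$X^{\cR}$, is computable in linear time. They also showed that the smallest
representation of $\cA(\cR)$, given by the critical circuits of Korte and
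Lov\'asz~\cite{KL}, is computable in quadratic time.

Their motivation was the QUERY procedure~\cite{Koppen}, which builds a space of
states by asking a human expert whether rules are implicates. Doignon and
Falmagne~\cite[p.~335]{FD} asked whether some form of QUERY yields a learning space
close to a latent learning space $\cL$, when the responses follow $\cL$ ``except for
errors''. The procedures of \cite{Doignon,YHM} always return an antimatroid, but
their guarantee of reaching $\cL$ assumes that the expert is never wrong, and it
comes with no polynomial bound on the number of queries. Section~5 of \cite{YHM} asks
for an efficient learning algorithm based on $\cA(\cR)$, and notes that a human
expert cannot serve as an equivalence oracle.

In this paper we give polynomial time algorithms that work even if almost half of
the expert's answers are wrong. We first fix the setting. The target $\cL$ is an
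antimatroid on $n=|Q|$ elements that equals $\cA(\cR_0)$ for an unknown set $\cR_0$
of at most $m$ rules, where $m\ge1$. We write $X^\circ$ for the largest state
contained in $X$. Let $0<\theta\le1$.
\begin{description}
\item[Expert with advantage $\theta$:] For every rule, the expert holds an answer to
the question whether it is an implicate of $\cL$. The answers are drawn once and for
all, independently of each other, and each is wrong with probability at most
$(1-\theta)/2$.
\item[Uniform expert with advantage $\theta$:] As above, but each answer is wrong
with probability exactly $(1-\theta)/2$.
\end{description}
The errors are {\em persistent}: a repeated query gets the same answer. Our
algorithms are randomized, and are given $Q$, $m$, and $\theta$.

The map $X\mapsto X^\circ$ carries all correct answers, because $(A,q)$ is an
implicate if and only if $q\notin(Q\setminus A)^\circ$ \cite[Lemma~2.3]{YHM}. We
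begin with the problem of evaluating it.
\begin{description}
\item[Correction problem]\
\begin{description}
\item[\rm Input:] A family $\cX$ of distinct subsets of $Q$.
\item[\rm Task:] Guess $X^\circ$ for every $X\in\cX$, using only the expert.
\end{description}
\end{description}
For a single set this cannot be done reliably (Remark~\ref{rem:heavy}). It can be
done for most members of every large family.

\begin{thm}\label{thm:correct}
Let the expert be uniform, and let $0<\xi<1$. There is a number
$B_0=\poly(n,m,1/\theta,1/\xi)$ with the following property. If $B\ge B_0$, and
$\cX$ has at most $B$ members and is chosen independently of the expert's answers,
then the correction problem can be solved in time $\poly(B)$ with at most $\xi B$
wrong guesses in expectation.
\end{thm}

We next construct an antimatroid. Approximation is measured by an arbitrary unknown
distribution $\cD$ on $2^Q$, from which we may draw unlabeled samples independently
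of the expert. No equivalence oracle or other source of correct labels is used. The
following theorem answers the question of Doignon and Falmagne for independent errors
of a known rate.

\begin{thm}\label{thm:approx}
Let the expert be uniform, and let $0<\varepsilon,\delta<1$. There are a number
$\beta\ge1/\poly(n,m,1/\theta,1/\varepsilon,1/\delta)$ and an algorithm, running in
time $\poly(n,m,1/\theta,1/\varepsilon,1/\delta)$, that for every $\cD$ outputs with
probability at least $1-\delta$ a set $\cR$ of rules satisfying
\[
\Pr_{X\sim\cD}\bigl[X^{\cR}\ne X^\circ\ \text{ and }\ \cD(X)\le\beta\bigr]\le\varepsilon .
\]
\end{thm}

Thus, if no single set has probability above $\beta$, then $\cA(\cR)$ solves the
membership and inference problems for $\cL$ with error at most $\varepsilon$. Some
exception for sets of large probability is unavoidable, again by
Remark~\ref{rem:heavy}.

For exact identification we add one of the following oracles, which do not err.
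\begin{description}
\item[Equivalence oracle:] It is shown a family $\cA(\cR)\triangle\cX$, specified by
the lists $\cR$ and $\cX$. It either confirms that this family is $\cL$, or returns a
set on which the two differ. The set is chosen by an adversary who knows $\cL$ and
the families shown so far, but does not see the expert's answers.
\item[Fringe oracle:] It is shown a set $\cR$ of rules. It either confirms that
$\cA(\cR)=\cL$, or returns $Y\in\cL\cap\cA(\cR)$ and $q\notin Y$ such that
$Y\cup\{q\}$ lies in exactly one of the two antimatroids. Here the adversary may also
see all answers that the expert has given so far.
\end{description}
If $\cA(\cR)\ne\cL$, then a minimal member of $\cA(\cR)\triangle\cL$ yields a reply
for the fringe oracle.

\begin{thm}\label{thm:exact}
With a uniform expert and the equivalence oracle, a set $\cR$ of at most $m$ rules
with $\cA(\cR)=\cL$ can be found with probability at least $1-\delta$ in time
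$\poly(n,m,1/\theta,1/\delta)$.
\end{thm}

With the fringe oracle, the error probabilities need be neither equal nor known.

\begin{thm}\label{thm:fringe}
With an arbitrary expert of advantage $\theta$ and the fringe oracle, a set $\cR$ of
rules with $\cA(\cR)=\cL$ can be found with probability at least $1-\delta$ in time
$\poly(n,m,1/\theta,1/\delta)$.
\end{thm}

These theorems cannot be obtained by learning $\cL$ as a Horn formula, since every
such formula may be exponentially large in $n+m$ (Example~\ref{ex:gap}). The
representation $\cA(\cR)$ also brings a difficulty of its own. If a state is missing
from $\cK(\cR)$, then any rule rejecting it is false. If it is missing from
$\cA(\cR)$, then no rule need reject it. The fault lies somewhere on an unseen path of
up to $n$ steps, and the expert may be wrong about each step.

\paragraph{Related work.}
In KST, the effect of errors on QUERY was studied by simulation~\cite{SH}, and Cosyn
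and Thi\'ery~\cite{CT} guard against them by postponing the use of an answer. With
correct answers, Horn formulas can be learned exactly from equivalence queries
together with membership queries~\cite{AFP} or entailment queries~\cite{FP}.
Borchmann, Hanika, and Obiedkov~\cite{BHO} learn approximations from a correct expert
without an equivalence oracle.

Persistent random errors were introduced by Goldman, Kearns, and
Schapire~\cite{GKS}. Under the uniform distribution they can be handled by Fourier
methods~\cite{JSS}. The work closest to ours concerns monotone DNF formulas, which
correspond to the case where all rules have the same $q$. Angluin and
Slonim~\cite{AS} learn them when answers are missing at random, and under some
one-sided errors. Bshouty and Eiron~\cite{BE} allow all but an inverse polynomial
fraction of the answers to be missing. Angluin, Kri\c{k}is, Sloan, and
Tur\'an~\cite{AKST} allow adversarial errors, in time polynomial in their total
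number. For our experts this number is typically exponential.

We borrow several ideas. Merging counterexamples comes from \cite{AFP}, keeping
unconfirmed terms in a hypothesis from \cite{AS}, and hypotheses with finitely many
exceptions from \cite{AKST}. Lemma~\ref{lem:clone} is an instance of the cloning
technique of Brennan, Bresler, and Huleihel~\cite{BBH}. The convex program in
Section~\ref{sec:generate} is modeled on relaxations for planted dense subgraphs
\cite{FK,GV}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects facts on $\cA(\cR)$ and basic statistical tests.
Section~\ref{sec:algo} proves Theorem~\ref{thm:correct} and gives procedures for
generating and selecting rules. Section~\ref{sec:appl} combines them into versions of
QUERY and proves Theorems~\ref{thm:approx}--\ref{thm:fringe}.
Section~\ref{sec:concl} discusses limitations and open problems.

\section{Preliminaries}\label{sec:prelim}

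We abbreviate $X\cup\{q\}$ and $X\setminus\{q\}$ to $X+q$ and $X-q$. Numerical
parameters are rational, and algorithms may toss coins of rational bias. Each
algorithm is stopped if it exceeds its stated bounds, so running times need only be
checked on the event that it succeeds.

\subsection{Rules and blocking sets}

It is convenient to name a rule by the complement of its premise. For $q\notin Y$,
put
\[
\rl{Y}{q}:=(Q\setminus(Y+q),\,q).
\]
We say that $\cR$ {\em stops $q$ at $Y$} if $Y\subseteq Z$ for some $\rl Zq\in\cR$.

\begin{lem}\label{lem:stop}
Let $\cR$ be a set of rules.
\begin{itemize}
\item[\rm(1)] For $Y\in\cA(\cR)$ and $q\notin Y$, we have $Y+q\in\cA(\cR)$ if and
only if $\cR$ does not stop $q$ at $Y$.
\item[\rm(2)] For $X,Y\subseteq Q$ with $X^{\cR}\not\subseteq Y$, there is
$q\in X^{\cR}\setminus Y$ such that $q\in(Y+q)^{\cR}$ and $\cR$ does not stop $q$ at
$Y$.
\end{itemize}
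\end{lem}

\begin{proof}
(1) As $Y\in\cA(\cR)$, the set $Y+q$ lies in $\cA(\cR)$ exactly when it lies in
$\cK(\cR)$. Every rule of $\cR$ accepts $Y$. Hence only a rule of the form $\rl Zq$
can reject $Y+q$, and it does so exactly when $Y\subseteq Z$.

(2) Build $X^{\cR}$ one element at a time inside $\cA(\cR)$. Let $q$ be the first
element outside $Y$, and let $Y_0\subseteq Y$ be the set of earlier elements. Then
$Y_0+q\in\cA(\cR)$, so $q\in(Y+q)^{\cR}$. By (1), $\cR$ does not stop $q$ at $Y_0$,
and hence not at $Y$.
\end{proof}

We say that $Y$ {\em blocks} $q\notin Y$ if $q\notin(Y+q)^\circ$. This means that
$\rl Yq$ is an implicate of $\cL$. We then call the rule {\em true}, and otherwise
{\em false}. Let the rules of $\cR_0$ be $\rl{M_c}{q_c}$, where $c$ ranges over at
most $m$ indices. The following four properties are used throughout.
\begin{itemize}
\item[(B1)] If $Y$ blocks $q$, then so does every subset of $Y$.
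\item[(B2)] For $q\in X$, the set $X-q$ blocks $q$ if and only if $q\notin X^\circ$.
In that case $X^\circ$ blocks $q$.
\item[(B3)] If $X^\circ\not\subseteq Y$, then some $q\in X^\circ\setminus Y$ is not
blocked by $Y$.
\item[(B4)] Each $M_c$ blocks $q_c$. If a {\em state} $Y$ blocks $q$, then $q=q_c$
and $Y\subseteq M_c$ for some $c$.
\end{itemize}
The first two follow from the definition. The last two follow from
$\cL\subseteq\cK(\cR_0)$ and Lemma~\ref{lem:stop} for $\cR_0$. The restriction to
states in (B4) is essential.

\begin{ex}\label{ex:gap}
Let $Q$ consist of $u_i,v_i,a_i,b_i,c_i$ for $i\in\mathbb Z/k\mathbb Z$, and let
$\cR_0$ consist of the $4k$ rules
\[
(\{u_i,c_{i-1}\},a_i),\quad(\{v_i,c_{i-1}\},b_i),\quad(\{a_i\},c_i),\quad(\{b_i\},c_i).
\]
Consider sets that contain all $a_i,b_i,c_i$. Such a set is a state if and only if it
contains both $u_i$ and $v_i$ for some $i$. Indeed, the first $c_i$ to be added needs
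both, and afterwards one can go around the cycle. So the $2^k$ sets with exactly one
of $u_i,v_i$ for each $i$ are not states, while the union of any two of them is a
state. A rule that rejects two sets rejects their union. Hence $\cK(\cR)=\cL$ implies
$|\cR|\ge2^k$.
\end{ex}

\subsection{Tests with an erring expert}

We encode ``yes'' by $+1$ and ``no'' by $-1$. The answer for a true rule has mean at
least $\theta$, and the answer for a false rule has mean at most $-\theta$. For a
uniform expert, equality holds in both cases.

Given $0<\delta<1$, let $d$ be the least integer with
\begin{equation}\label{eq:d}
D:=2^d\ge 2\theta^{-2}\bigl(2n+\ln(1/\delta)\bigr).
\end{equation}
Let $Y$ and $G$ be disjoint subsets of $Q-q$ with $|G|=d$. The {\em cube test} on
$(Y,G,q)$ adds up the $D$ answers for $\rl{Y\cup G'}{q}$, $G'\subseteq G$. If the sum
is positive, it declares ``$Y$ blocks $q$''. Otherwise it declares ``$Y\cup G$ does
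not block $q$''.

\begin{lem}\label{lem:cube}
For any expert with advantage $\theta$, with probability at least $1-\delta$ all
possible cube tests make correct declarations.
\end{lem}

\begin{proof}
By (B1), a declaration can be wrong only if all $D$ rules are false and the sum is
positive, or all are true and the sum is not positive. By Hoeffding's inequality this
has probability at most $e^{-\theta^2D/2}\le\delta e^{-2n}$. There are at most
$n3^{n-1}\le e^{2n}$ tests.
\end{proof}

Our queries will depend on earlier answers. The next lemma supplies fresh randomness
in spite of this. Its proof is in the Appendix.

\begin{lem}\label{lem:clone}
A uniform expert with advantage $\theta$ can simulate $k$ mutually independent
uniform experts with advantage $\theta/k$, with polynomial overhead per query.
\end{lem}

In a {\em counting round} we name at most $4^n$ sets $\cF$ of rules, and receive for
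each an estimate of its number of true rules. By subtraction this also estimates its
number of false rules. The sets may depend on earlier rounds and on any randomness
independent of the expert.

\begin{lem}\label{lem:count}
With a uniform expert one can perform $k$ counting rounds so that, with probability
at least $1-\delta$, the estimate for every named set $\cF$ has error at most
$\lambda\sqrt{|\cF|}$, where
$\lambda:=\bigl\lceil(k/\theta)\sqrt{n+\ln(2k/\delta)}\,\bigr\rceil$.
\end{lem}

\begin{proof}
Round $i$ uses the $i$th expert of Lemma~\ref{lem:clone}, whose answers $a(\rho)$ are
independent of the sets named in that round. The estimate
$\sum_{\rho\in\cF}(1+ka(\rho)/\theta)/2$ is unbiased, and its terms are independent
with ranges of length $k/\theta$. By Hoeffding's inequality its error exceeds
$\lambda\sqrt{|\cF|}$ with probability at most
$2e^{-2\lambda^2\theta^2/k^2}\le\delta/(k4^n)$.
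\end{proof}

Without uniformity we cannot count, and we use a standard bound on random matrices
instead. Write $W\bullet H=\sum_{s,t}W_{st}H_{st}$. Let $\Omega_b$ be the set of
$b\times b$ matrices with entries in $[0,1]$ and nuclear norm (sum of singular
values) at most $b$. The following lemma is also proved in the Appendix.

\begin{lem}\label{lem:matrix}
Let $W$ be a $b\times b$ matrix with independent entries in $[-1,1]$. With
probability at least $1-e^{-3b}$, we have $|(W-\mathbb EW)\bullet H|\le8b^{3/2}$ for
all $H\in\Omega_b$.
\end{lem}

\section{Algorithms}\label{sec:algo}

\subsection{Correcting the answers}\label{sec:correct}

Here we prove Theorem~\ref{thm:correct}. Cube tests determine $X^\circ$ up to $d$
elements. To decide the remaining elements, we use the fact that by (B4) many members
of $\cX$ are obstructed by the same rule of $\cR_0$.

Split the expert into two independent experts with advantage $\theta/2$. The first
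performs cube tests and the second performs one counting round, each with failure
probability $\xi/5$. With the resulting $d$, $D$, and $\lambda$, put
\[
p=nD,\qquad \mu=\lceil(10\lambda p/\xi)^2\rceil,\qquad
h=\lceil(15\lambda m/\xi)^2p\rceil,\qquad
B_0=(10\lambda\mu p^{5/2}h^2/\xi)^2 .
\]

\begin{algo}[to solve the correction problem]\label{algo:correct}\
\begin{enumerate}
\item For each $X\in\cX$, start with $S=\emptyset$ and repeat the following while
$|X\setminus S|>d$. For each $q\in X\setminus S$, run the cube test on $(S,G,q)$ for
some $d$-subset $G$ of $X\setminus(S+q)$. If some test declares that $S\cup G$ does
not block $q$, add one such $q$ to $S$. Otherwise output $S$ as the guess for
$X^\circ$ and discard $X$.

Let $\cU$ be the family of sets that are not discarded, and stop if it is empty. For
$X\in\cU$, let $S_X$ be the final $S$. The {\em candidates} of $X$ are the rules
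$\rl Yq$ with $S_X\subseteq Y\subseteq X$ and $q\in X\setminus Y$. A candidate is
{\em frequent} if it is a candidate of at least $\mu$ members of $\cU$, and
{\em rare} otherwise.

\item For each frequent $\rl Yq$, consider the rules $\rl{X-q}{q}$, where $X$ ranges
over the $r$ members of $\cU$ that have $\rl Yq$ as a candidate. {\em Approve}
$\rl Yq$ if the estimated number of true rules among them exceeds $\lambda\sqrt r$.

\item Draw $X_1,\dots,X_h$ independently and uniformly from $\cU$, and let $\cP$ be
the set of all their candidates. Approve a rare $\rl Yq$ if the estimated number of
true rules in the set $\{\rl{Y\cup Y'}{q}\mid\rl{Y'}{q}\in\cP\}$ exceeds
$\lambda\sqrt{ph}$.

\item For each rule $\rl Zq$ with $Z=Y'\cup Y''$ and
$\rl{Y'}q,\rl{Y''}q\in\cP$, consider the rare candidates $\rl Yq$ with
$Y\subseteq Z$. If the estimated number of false rules among them is at most
$\lambda\sqrt{pB}$, approve them all.

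\item For each $X\in\cU$, output a smallest $Y$ with $S_X\subseteq Y\subseteq X$ such
that $\rl Yq$ is approved for all $q\in X\setminus Y$.
\end{enumerate}
\end{algo}

Each $X\in\cU$ has at most $p$ candidates, so the running time is polynomial in $B$.
Steps 2--4 name at most two sets for each of the $n2^{n-1}$ rules. None of these sets
depends on an estimate, so together they form one counting round.

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
The failure of Lemma~\ref{lem:cube} or Lemma~\ref{lem:count} contributes at most
$2\xi B/5$ to the expected number of wrong guesses. Assume that neither fails. Step~1
maintains $S\subseteq X^\circ$, since an added element $q$ lies in
$((S\cup G)+q)^\circ$. If $X$ is discarded, then $S$ blocks every element of
$X\setminus S$, and $S=X^\circ$ by (B3).

For $X\in\cU$, call the candidates $\rl{X^\circ}{q}$, $q\in X\setminus X^\circ$,
{\em genuine} for $X$. Suppose that all genuine candidates of $X$ are approved and
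that no false candidate of $X$ is approved. Then $X^\circ$ qualifies in Step~5, and
by (B3) it is contained in every $Y$ that qualifies. So the guess is right. It remains
to bound three kinds of failure.

{\em A false candidate is approved.} If Step~2 or Step~3 approves $\rl Yq$, then some
superset of $Y$ blocks $q$, so $\rl Yq$ is true. Step~4 considers at most $(ph)^2$
rules $\rl Zq$. Each causes at most $2\lambda\sqrt{pB}$ false candidates to be
approved, and these are rare. So at most
$(ph)^2\cdot2\lambda\sqrt{pB}\cdot\mu\le\xi B/5$ sets are affected.

{\em A frequent genuine candidate is not approved.} If $\rl Yq$ is genuine for $X$,
then $\rl{X-q}q$ is true by (B2). Hence a frequent candidate that is not approved is
genuine for at most $2\lambda\sqrt r\le2\lambda r/\sqrt\mu$ sets. The numbers $r$ add
up to at most $pB$. So at most $2\lambda pB/\sqrt\mu\le\xi B/5$ sets are affected.

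{\em A rare genuine candidate is not approved.} Fix the outcome of Step~1. For the
analysis, draw one more set $X_0$ uniformly from $\cU$, and write $Y_t=X_t^\circ$.
For an index $c$, let
\[
T=\{t\in\{0,\dots,h\}\mid q_c\in X_t\setminus Y_t,\ Y_t\subseteq M_c\}.
\]
Put $u=2\lambda\sqrt{ph}$, and call $t\in T$ {\em isolated} if
\begin{itemize}
\item[(i)] the sets $Y_t\cup Y_s$, $s\in T-t$, take at most $u$ values, and
\item[(ii)] $Y_t\not\subseteq Y_s\cup Y_{s'}$ for all $s,s'\in T-t$.
\end{itemize}
At most $u+1$ positions are isolated. Indeed, fix an isolated $t$. If two other
isolated positions $s\ne s'$ had $Y_t\cup Y_s=Y_t\cup Y_{s'}$, then $s$ would violate
(ii). So by (i) there are at most $u$ others. Being isolated does not involve the
counting round, and $X_0,\dots,X_h$ are exchangeable. Hence the probability that
position $0$ is isolated for some $c$ is at most
\[
m(u+1)/(h+1)\le3\lambda m\sqrt{p/h}\le\xi/5 .
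\]

Suppose that position $0$ is isolated for no $c$, and let $\rl{Y_0}q$ be a rare
genuine candidate of $X_0$. By (B4) there is $c$ with $q=q_c$ and $0\in T$. For
$s\in T-0$ we have $\rl{Y_s}q\in\cP$. Every union of sets $Y_s$ with $s\in T$ lies in
$M_c$, and so blocks $q$. If (i) fails, then the set in Step~3 contains more than $u$
true rules, and $\rl{Y_0}q$ is approved. If (ii) fails, then
$Y_0\subseteq Z=Y_s\cup Y_{s'}$ for a true rule $\rl Zq$ of Step~4. No rule below
this one is false, so again $\rl{Y_0}q$ is approved. Hence in expectation at most
$\xi B/5$ sets are affected.

The contributions add up to at most $\xi B$.
\end{proof}

\subsection{Generating rules}\label{sec:generate}

With a correct expert, a state that blocks $q$ can be enlarged to a maximal one, and
at most $m$ rules arise in this way. With errors, the last steps of the enlargement
cannot be verified. We therefore use a {\em generator}, which receives a sequence of
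rules and {\em proposes} further rules, both true and false. An input $\rl Yq$ is
{\em legal} if
\begin{itemize}
\item $Y$ is a state that blocks $q$, and
\item no true rule $\rl Zq$ with $Y\subseteq Z$ has been proposed before.
\end{itemize}
The generator has its own expert, which need not be uniform. Inputs may depend on
everything that the generator has done so far, and on independent randomness.

\begin{prop}\label{prop:generate}
There are $N_1,P=\poly(n,m,1/\theta,1/\delta)$ and a generator such that the
probability that it receives $N_1$ inputs, all of them legal, is at most $\delta$. On
up to $N_1$ inputs it runs in polynomial time and makes at most $P$ proposals.
\end{prop}

Take $d$ and $D$ from \eqref{eq:d} with failure probability $\delta/3$, and put
\[
k=mn+1,\qquad b=\Bigl\lceil\Bigl(\frac{400k^2m^2D^4}{\theta\delta}\Bigr)^{2}\Bigr\rceil,
\qquad \Delta=8b^{3/2},\qquad \tau=\frac{\theta b^2}{8m^2D^4}.
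\]
Then $\Delta/\tau\le\delta/(6k^2)$. The generator works in $k$ {\em stages} of $b$
inputs each, so $N_1=kb$. It keeps one rule, called a {\em head}, for each input of
the completed stages.

\begin{algo}[one stage of the generator]\label{algo:generate}\
\begin{enumerate}
\item For $t=1,\dots,b$, receive $\rl{Y_t}{x_t}$ and propose it. Also propose
$\rl{Z\cup Y_s\cup Y_t}{x_t}$ for all heads $\rl Z{x_t}$ and all $s\le t$ with
$x_s=x_t$.
\item Treat each head $\rl Zq$ as follows. Let
$I=\{s\mid x_s=q,\ Y_s\not\subseteq Z\}$, and write $Z_s=Z\cup Y_s$ and
$Z_{st}=Z\cup Y_s\cup Y_t$.
\begin{enumerate}
\item For all $s,t\in I$ with $|Z_{st}\setminus Z_s|\ge d$, run the cube test on
$(Z_s,G,q)$ for some $d$-subset $G$ of $Z_{st}\setminus Z_s$. If some test declares
that $Z_s$ blocks $q$, replace $Z$ by one such $Z_s$ and skip (b).
\item Form a $b\times b$ matrix $W$. For each distinct rule among $\rl{Z_{st}}q$,
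$s,t\in I$, that was not asked in an earlier stage, put the expert's answer in just
one position $(s,t)$ that produces this rule. All other entries are $0$. Find
$H\in\Omega_b$ that maximizes $W\bullet H$ up to an additive error of $1$. If
$W\bullet H\ge\tau$, choose a row $s$ with probability proportional to
$\max\{0,\sum_tW_{st}H_{st}\}$, and replace $Z$ by $Z_s$.
\end{enumerate}
\item Propose all rules asked in Step~2. Add the $b$ inputs as new heads.
\end{enumerate}
\end{algo}

The problem in Step~2(b) is a semidefinite program over a full-dimensional subset of
the unit cube, and can be solved to the required accuracy in polynomial
time~\cite{GLS}. There are at most $kb$ heads, so we may take $P=4k^2b^3D$.

\begin{proof}[Proof of Proposition~\ref{prop:generate}]
We first exclude three events. The first is that some cube test is wrong, which has
probability at most $\delta/3$.

Condition on the history up to the end of Step~1 of a stage. For each head, this
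determines which rule belongs to which position of $W$. These rules are distinct and
have not been asked. So $W$ has independent entries, whether or not Step~2(b) is
reached. The second event is that some $W$ violates
\begin{equation}\label{eq:dev}
|(W-\mathbb EW)\bullet H|\le\Delta\qquad(H\in\Omega_b).
\end{equation}
By Lemma~\ref{lem:matrix} it has probability at most $k^2be^{-3b}\le\delta/3$.

Call a choice of $s$ in Step~2(b) {\em bad} if $Z_s$ does not block $q$. In such a
row, all entries of $\mathbb EW$ are nonpositive by (B1). Obtain $H'$ from $H$ by
keeping the bad rows with $\sum_tW_{st}H_{st}>0$ and setting the others to zero. Then
$H'\in\Omega_b$, and \eqref{eq:dev} gives $W\bullet H'\le\Delta$. The total weight of
all rows is at least $\tau$. So, when \eqref{eq:dev} holds, the choice is bad with
probability at most $\Delta/\tau$. The expected number of such bad choices is at most
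$k^2b\Delta/\tau\le\delta b/6$. The third event is that there are more than $b/2$ of
them. It has probability at most $\delta/3$ by Markov's inequality.

Suppose that none of the three events occurs and that there are $kb$ legal inputs. We
derive a contradiction from the following claim.

\begin{quote}
{\em Let $\rl Zq$ be a head at the start of a stage, with $q=q_c$ and
$Z\subseteq M_c$. If $\Gamma=\{s\mid x_s=q_c,\ Y_s\subseteq M_c\}$ has at least
$b/(2m)$ elements, then $Z$ grows strictly in this stage.}
\end{quote}

Every head has been proposed, and this one is true. So $\Gamma\subseteq I$ by
legality. For $s,t\in\Gamma$, the set $Z_{st}$ lies in $M_c$ and blocks $q$. If
$|Z_{st}\setminus Z_s|\ge d$ for such a pair, then the cube test must declare that
$Z_s$ blocks $q$. We may therefore assume that Step~2(b) is reached and that
\begin{equation}\label{eq:close}
|Z_{st}\setminus Z_s|<d\qquad(s,t\in\Gamma).
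\end{equation}

Let $V=Z_{st}$ with $s,t\in\Gamma$. The rule $\rl Vq$ was not asked in an earlier
stage, for otherwise it would have been proposed and input $s$ would be illegal. Let
$r_1<\dots<r_l$ be the indices $r\in I$ with $Y_r\subseteq V$. They all lie in
$\Gamma$. For $i<j$, the true rule $\rl{Z_{r_1r_i}}q$ was proposed before input
$r_j$, so $Y_{r_j}\not\subseteq Z_{r_1r_i}$. Hence the $l$ sets $Z_{r_1r_i}$ are
distinct. They lie between $Z_{r_1}$ and $V$, and $|V\setminus Z_{r_1}|<2d$ by
\eqref{eq:close} for the pairs $(r_1,s)$ and $(r_1,t)$. Thus $l\le D^2$. So $V$ is
produced by at most $D^4$ positions, all in $\Gamma\times\Gamma$.

It follows that the block $\Gamma\times\Gamma$ of $W$ has at least $|\Gamma|^2/D^4$
nonzero entries, each of mean at least $\theta$. The indicator matrix of this block
lies in $\Omega_b$. By \eqref{eq:dev}, the matrix $H$ found in Step~2(b) satisfies
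$W\bullet H\ge2\tau-\Delta-1\ge\tau$. So $Z$ is replaced by some $Z_s$ with
$s\in I$. This proves the claim.

Call a head {\em sound} if it never undergoes a bad choice. The final value of a
sound head is a true rule $\rl Zq$ in which $Z$ is a union of states. By (B4) we can
{\em label} the head by an index $c$ with $q=q_c$ and $Z\subseteq M_c$. All earlier
values of the head, including the input that created it, also lie in $M_c$.

In each stage at least $b/2$ inputs create sound heads, so some label is carried by
at least $b/(2m)$ of them. As $k=mn+1$, one label $c$ has this property in $n+1$
stages. Take a sound head with label $c$ created in the first of these stages. By the
claim it grows in each of the other $n$. This is impossible for a subset of $Q-q_c$.
\end{proof}

\subsection{Selecting rules}\label{sec:select}

False proposals make $\cA(\cR)$ too small, and a missing state does not reveal which
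proposal is to blame. We now describe a {\em selector} that resolves this. It shows a
set $\cR$ of rules, receives an input, and updates $\cR$. An input is {\em valid} if
it is a pair $(X,X^\circ)$ with $X^{\cR}\ne X^\circ$. Inputs may depend on the sets
$\cR$ shown so far, and on randomness independent of the selector and its expert.

\begin{prop}\label{prop:select}
For a uniform expert, there are $N=\poly(n,m,1/\theta,1/\delta)$ and a selector such
that, with probability at least $1-\delta$, the following holds. As long as its inputs
are valid, it runs in polynomial time and receives fewer than $N$ inputs.
\end{prop}

Split the expert into three independent experts, and allow failure probability
$\delta/3$ to each. The first serves a generator with bounds $N_1$ and $P$. The
second performs cube tests with parameters $d$ and $D$. The third performs $P$
counting rounds with parameter $\lambda$. Put $K=(2\lambda P)^2+1$.

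The selector keeps the set $\Lambda$ of proposals that it has not deleted, which is
initially empty. Its run is divided into {\em phases}, during which $\Lambda$ is
constant. It also keeps a list $\cY$ of sets and a set $\cE$ of rules, called
{\em exceptions}. Both are emptied at the start of each phase. We maintain the
invariant
\begin{equation}\label{eq:inv}
\rl Uq\in\cE,\quad \rl Zq\in\Lambda,\quad U\subseteq Z
\quad\Longrightarrow\quad |Z\setminus U|<d .
\end{equation}
Call $\rl Yq$ {\em active} if $\Lambda$ stops $q$ at $Y$ and no exception $\rl Uq$
has $U\subseteq Y$. The invariant lets us express the exceptions by rules.

\begin{lem}\label{lem:active}
In polynomial time one can compute a set $\cR$ of at most $|\Lambda|(1+nD|\cE|)$
rules that stops $q$ at $Y$ if and only if $\rl Yq$ is active.
\end{lem}

\begin{proof}
Consider the members of $\Lambda$, and the rules $\rl{V-w}q$ with $\rl Uq\in\cE$,
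$\rl Zq\in\Lambda$, $U\subseteq V\subseteq Z$, and $w\in V$. Let $\cR$ consist of the
active rules among them. The bound on $|\cR|$ follows from \eqref{eq:inv}. Being
active is inherited by subsets, so $\cR$ stops $q$ at $Y$ only if $\rl Yq$ is active.

Conversely, let $\rl Yq$ be active, with $Y\subseteq Z$ and $\rl Zq\in\Lambda$. Take
a maximal $Y'$ between $Y$ and $Z$ such that $\rl{Y'}q$ is active. Either $Y'=Z$, or
for $w\in Z\setminus Y'$ the set $V=Y'+w$ contains some $U$ with $\rl Uq\in\cE$. In
both cases $\rl{Y'}q\in\cR$.
\end{proof}

The selector always shows this set $\cR$. In the following algorithm, starting a new
phase ends the treatment of the current input.

\begin{algo}[to process an input $(X,X^\circ)$]\label{algo:select}
Let $Y=X^{\cR}$.
\begin{enumerate}
\item If $Y\not\subseteq X^\circ$, find $q\in Y\setminus X^\circ$ such that $\cR$
does not stop $q$ at $X^\circ$ (Lemma~\ref{lem:stop}(2)).
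\begin{enumerate}
\item If some exception $\rl Uq$ has $U\subseteq X^\circ$, remove it from $\cE$.
\item Otherwise give $\rl{X^\circ}q$ to the generator, add the resulting proposals to
$\Lambda$, and start a new phase.
\end{enumerate}
\item If $Y\subsetneq X^\circ$, append $Y$ to $\cY$ and do the following.
\begin{enumerate}
\item For each $q\in Q\setminus Y$, look for $\rl Zq\in\Lambda$ with $Y\subseteq Z$
and $|Z\setminus Y|\ge d$. If there is none, add $\rl Yq$ to $\cE$. If there is one,
run the cube test on $(Y,G,q)$ for some $d$-subset $G$ of $Z\setminus Y$. If it
declares that $Y\cup G$ does not block $q$, delete $\rl Zq$ and start a new phase.
\item If $\cY$ has length $K$, perform a counting round. Delete each
$\rl Zq\in\Lambda$ for which the estimated number of false rules in
$\{\rl{Y'}q\mid Y'\in\cY,\ Y'\subseteq Z\}$ exceeds $\lambda\sqrt K$. Start a new
phase.
\end{enumerate}
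\end{enumerate}
\end{algo}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Assume that the generator, the cube tests, and the counting rounds do not fail, and
that the inputs are valid. Step~2(a) preserves \eqref{eq:inv}.

A rule $\rl Zq$ is deleted only if some subset of $Z$ does not block $q$. So true
proposals stay in $\Lambda$. In Step~1, the state $X^\circ$ blocks $q$ by (B2). Hence
Step~1(a) removes only exceptions that are true rules. In Step~1(b), the rule
$\rl{X^\circ}q$ is not active and no exception applies to it, so $\Lambda$ does not
stop $q$ at $X^\circ$. Thus the generator receives only legal inputs, and hence fewer
than $N_1$. There are at most $P$ deletions.

Consider an execution of Step~2. By (B3), some $q_Y\in X^\circ\setminus Y$ is not
blocked by $Y$. Since $Y=X^{\cR}$, Lemma~\ref{lem:stop}(1) shows that $\cR$ stops
$q_Y$ at $Y$. So
\begin{equation}\label{eq:witness}
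\rl Y{q_Y}\ \text{is false, and it is active when $Y$ is appended.}
\end{equation}
Suppose that Step~2(a) does not end the phase, and let $q$ be any element not blocked
by $Y$. No cube test was run for $q$, since a correct declaration would have caused a
deletion. So $\rl Yq$ was added to $\cE$. Being false, it stays there for the rest of
the phase. Hence no false rule $\rl Yq$ is active again in this phase, and by
\eqref{eq:witness} the sets in $\cY$ are distinct.

When $\cY$ reaches length $K$, \eqref{eq:witness} gives for each $Y\in\cY$ a rule
$\rl Z{q_Y}\in\Lambda$ with $Y\subseteq Z$. Some member of $\Lambda$ is obtained at
least $K/P>2\lambda\sqrt K$ times, and Step~2(b) deletes it. So every counting round
makes a deletion, and $P$ rounds suffice.

Each phase ends with a deletion or an input to the generator, so there are at most
$N_1+P$ phases. A phase executes Step~2 at most $K$ times, Step~1(a) at most $nK$
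times, and Step~1(b) at most once. We may take $N=(N_1+P)(n+2)K+1$.
\end{proof}

\section{Application to educational systems}\label{sec:appl}

An educational system needs its learning space to be right on the sets that it meets
in use. For example, if a learner in state $S$ is considered for a new question $q$,
the system must know whether $(S+q)^\circ=S+q$. If a learner has failed the questions
in $A$, it must know $(Q\setminus A)^\circ$. Let $\cD$ be the distribution of these
sets. Drawing from $\cD$ requires no judgment by the expert.

\paragraph{A QUERY algorithm that tolerates errors.}
Split the uniform expert into two. The first serves a selector with failure
probability $\delta/4$ and bound $N$. Split the second further into $N$ independent
experts with advantage $\theta/(2N)$. Put $\xi=\varepsilon\delta/(16N)$, let $B_0$ be
given by Theorem~\ref{thm:correct} for this advantage and this $\xi$, and put
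\[
B=\bigl\lceil\max\{B_0,\ 8\varepsilon^{-2}\ln(4N/\delta)\}\bigr\rceil,
\qquad\beta=\varepsilon/(4B).
\]
Since $N$ does not depend on $B$, these choices are not circular.

\begin{algo}[to approximate $\cL$]\label{algo:query}
Repeat the following at most $N$ times.
\begin{enumerate}
\item Let $\cR$ be the set shown by the selector. Draw $B$ sets from $\cD$, and let
$\cX$ be the family of the distinct ones.
\item Run Algorithm~\ref{algo:correct} on $\cX$ with one of the $N$ experts that has
not yet been used. Let $\cW$ consist of those $X\in\cX$ whose guess differs from
$X^{\cR}$.
\item If $|\cW|<\varepsilon B/4$, output $\cR$ and stop. Otherwise give the selector
a uniformly random member of $\cW$ together with its guess.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Consider one iteration, conditioned on the earlier ones. The family $\cX$ is
independent of the expert used in Step~2, so the expected number of wrong guesses is
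at most $\xi B$. Hence Step~3 passes on a wrong guess with probability at most
$4\xi/\varepsilon=\delta/(4N)$.

Suppose that the family $\cF=\{X\mid X^{\cR}\ne X^\circ,\ \cD(X)\le\beta\}$ has
probability more than $\varepsilon$. Given the earlier draws, each draw yields a new
member of $\cF$ with probability at least $\varepsilon-B\beta=3\varepsilon/4$. By
Hoeffding's inequality, $|\cX\cap\cF|\ge\varepsilon B/2$ except with probability
$e^{-\varepsilon^2B/8}\le\delta/(4N)$. If this holds and the algorithm stops, then
more than $\varepsilon B/4$ guesses are wrong. By Markov's inequality the latter has
probability at most $\delta/(4N)$.

So, with probability at least $1-3\delta/4$, all inputs to the selector are valid and
any output satisfies the required bound. Unless the selector fails, it receives fewer
than $N$ inputs, so the algorithm does produce an output.
\end{proof}

\begin{rem}\label{rem:heavy}
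For $n\ge2$, the antimatroids $2^Q$ and $2^Q\setminus\{\{q\}\}$ are each represented
by at most one rule. They differ in the single implicate $(Q-q,q)$. So every algorithm
that uses only a uniform expert gets $\{q\}^\circ$ wrong with probability at least
$(1-\theta)/2$ for one of them. This shows that Theorem~\ref{thm:correct} needs a
lower bound on $B$, and that Theorem~\ref{thm:approx} needs a condition on $\cD(X)$.
\end{rem}

\paragraph{Exact identification.}
The equivalence oracle can supply the family $\cX$ in place of the samples.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Use the experts and parameters above with $\varepsilon=1/2$. In each iteration, start
with $\cX=\emptyset$. Show $\cA(\cR)\triangle\cX$ to the oracle, add the returned set
to $\cX$, and repeat. By induction $\cX\subseteq\cA(\cR)\triangle\cL$, so the family
shown agrees with $\cL$ on $\cX$, and each returned set is new. Every $X\in\cX$
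satisfies $X^{\cR}\ne X^\circ$.

When $|\cX|=B$, run Algorithm~\ref{algo:correct} with an unused expert. Give the
selector a uniformly random member of $\cX$ together with its guess. The oracle does
not see the expert's answers, so $\cX$ is independent of the unused expert. Hence the
input is valid except with probability $\xi$. Thus, with probability at least
$1-N\xi-\delta/4\ge1-\delta$, the oracle confirms some family
$\cA(\cR)\triangle\cX=\cL$ within $N$ iterations.

We can now decide membership in $\cL$ without error, and it remains to find a small
representation. Start with $\cR'=\emptyset$. We add only true rules, so
$\cL\subseteq\cA(\cR')$ throughout. Show $\cA(\cR')$ to the oracle. If it returns
$X$, build $X$ one element at a time inside $\cA(\cR')$. At the first step that
leaves $\cL$, we find a state $Y$ that blocks an element $q$ which $\cR'$ does not
stop at $Y$.

Add elements to $Y$ one at a time as long as it remains a state that blocks $q$, and
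call the result $Y'$. By (B4), $q=q_c$ and $Y'\subseteq M_c^\circ$ for some $c$. If
this inclusion were strict, (B3) would allow one more step inside $M_c$. So
$\rl{Y'}q=\rl{M_c^\circ}{q_c}$. This true rule is not yet in $\cR'$, and we add it.
After at most $m$ additions, $\cA(\cR')=\cL$.
\end{proof}

The fringe oracle does the work of Sections~\ref{sec:correct} and~\ref{sec:select},
which are the only parts of the construction that need uniformity.

\begin{proof}[Proof of Theorem~\ref{thm:fringe}]
Run the generator with the given expert, and show the oracle the set $\cR$ of
proposals not yet deleted. We delete only false rules. Let the oracle return $(Y,q)$.

If $Y+q\in\cA(\cR)$, then the state $Y$ blocks $q$, and $\cR$ does not stop $q$ at
$Y$ by Lemma~\ref{lem:stop}(1). So $\rl Yq$ is legal, and we give it to the generator.
Otherwise $Y+q\in\cL$, and by the same lemma some $\rl Zq\in\cR$ has $Y\subseteq Z$.
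This rule is false by (B1), and we delete it. By Proposition~\ref{prop:generate}, with
probability at least $1-\delta$ the oracle confirms $\cR$ within $N_1+P$ calls.
\end{proof}

\begin{cor}
Monotone DNF formulas with $n$ variables and at most $m$ terms can be learned exactly,
with probability at least $1-\delta$ and in time $\poly(n,m,1/\theta,1/\delta)$, from
correct equivalence queries and from membership queries with independent persistent
errors. The error probabilities may be unknown and may depend on the query, provided
that they are at most $(1-\theta)/2$. All hypotheses are monotone DNF formulas.
\end{cor}

\begin{proof}
Let $V$ be the set of variables, let $Q=V+q$, and take one rule $(A,q)$ for each term
$A$. Every subset of $V$ is a state. So a rule $(A,q)$ is true exactly when $A$
contains a term, and the membership oracle acts as the expert for such rules. Given
only rules of this form, the generator asks and proposes only rules of this form. Thus
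$\cR$ is a monotone DNF formula, and a counterexample $A$ to it gives the reply
$(V\setminus A,q)$ of the fringe oracle.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have shown that independent persistent errors do not prevent the construction of an
antimatroid in time polynomial in its representation $\cA(\cR)$. Two limitations lead
to open problems.

\paragraph{Experts that are not uniform.}
Theorems~\ref{thm:correct}--\ref{thm:exact} assume one known error rate. We do not
know whether they hold for every expert with advantage $\theta$. The obstacle is to
detect that a small fraction of the rules below a given rule are false. Correction is
possible in quasi-polynomial time.

\begin{prop}
Take any expert with advantage $\theta$, and let $d$ be as in \eqref{eq:d}. There is
an algorithm with running time $(n+1)^{O(d)}$ that, with probability at least
$1-\delta$, computes $X^\circ$ correctly for all but $m(n+1)^{2d}$ inputs $X$.
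\end{prop}

\begin{proof}
Run Steps~1 and~5 of Algorithm~\ref{algo:correct} on $X$. In between, approve a
candidate $\rl Yq$ if the cube test on $(Y,G,q)$ declares ``$Y$ blocks $q$'' for some
$G$. Assume that all cube tests are correct. Then only true rules are approved. A
genuine candidate $\rl{X^\circ}{q_c}$ with $X^\circ\subseteq M_c$ is approved whenever
$|M_c\setminus X^\circ|\ge d$. So a set $X$ with a wrong output is determined by $c$
and the two sets $M_c\setminus X^\circ$ and $X\setminus X^\circ$, each of size at most
$d$.
\end{proof}

\paragraph{The burden on the expert.}
Our polynomials have large degree, and the algorithms are not practical as they stand.
They also ask about rules $(A,q)$ with large $A$, which people find hard to judge. It
would be valuable to determine the least number of queries needed in
Theorem~\ref{thm:approx}. It is also open whether, when all rules of $\cR_0$ have small
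premises, queries with small premises suffice in the presence of errors.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:clone}}

Let $k\ge2$. For $\sigma\in\{\pm1\}$ and $z\in\{\pm1\}^k$, put
\[
\pi_\sigma(z)=\prod_{i=1}^k\frac{1+\sigma z_i\theta/k}{2},\qquad
\nu_\sigma(z)=\frac{\pi_+(z)+\pi_-(z)}2+\sigma\,\frac{\pi_+(z)-\pi_-(z)}{2\theta}.
\]
Since $\tanh$ is increasing and subadditive on $[0,\infty)$,
\[
\frac{|\pi_+(z)-\pi_-(z)|}{\pi_+(z)+\pi_-(z)}
=\tanh\Bigl(\Bigl|\sum_iz_i\Bigr|\operatorname{artanh}\frac\theta k\Bigr)\le\theta .
\]
So $\nu_+$ and $\nu_-$ are probability distributions. They are symmetric in the
coordinates, and can be sampled by first drawing the number of entries equal to $+1$.

When a rule is first needed, obtain the expert's answer $a$, draw $z$ from $\nu_a$,
and store $z_i$ as the answer of the $i$th simulated expert. If the correct answer is
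$\sigma$, then $z$ has distribution
\[
\frac{1+\sigma\theta}2\,\nu_++\frac{1-\sigma\theta}2\,\nu_-=\pi_\sigma .
\]
So its coordinates are independent with mean $\sigma\theta/k$. Different rules are
treated independently. \qed

\subsection{Proof of Lemma~\ref{lem:matrix}}

The unit sphere of $\mathbb R^b$ has a $1/4$-net with at most $9^b$ points. The
spectral norm of a matrix $M$ is at most twice the maximum of $u^{\top}Mv$ over $u,v$
in such a net; see \cite[Sections 4.2 and 4.4]{Vershynin}. For fixed unit vectors,
Hoeffding's inequality gives
$\Pr[u^{\top}(W-\mathbb EW)v>4\sqrt b\,]\le e^{-8b}$. So the spectral norm of
$W-\mathbb EW$ is at most $8\sqrt b$, except with probability
$81^be^{-8b}\le e^{-3b}$. The lemma follows because the nuclear norm is dual to the
spectral norm. \qed

\begin{thebibliography}{99}

\bibitem{AFP} D.~Angluin, M.~Frazier, and L.~Pitt, Learning conjunctions of Horn
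clauses, {\em Machine Learning} 9 (1992), 147--164.

\bibitem{AKST} D.~Angluin, M.~Kri\c{k}is, R.~H.~Sloan, and G.~Tur\'an, Malicious
omissions and errors in answers to membership queries, {\em Machine Learning} 28
(1997), 211--255.

\bibitem{AS} D.~Angluin and D.~K.~Slonim, Randomly fallible teachers: learning
monotone DNF with an incomplete membership oracle, {\em Machine Learning} 14 (1994),
7--26.

\bibitem{BHO} D.~Borchmann, T.~Hanika, and S.~Obiedkov, Probably approximately
correct learning of Horn envelopes from queries, {\em Discrete Applied Mathematics}
273 (2020), 30--42.

\bibitem{BBH} M.~Brennan, G.~Bresler, and W.~Huleihel, Universality of computational
lower bounds for submatrix detection, in: {\em Proceedings of COLT}, 2019.

\bibitem{BE} N.~H.~Bshouty and N.~Eiron, Learning monotone DNF from a teacher that
almost does not answer membership queries, {\em Journal of Machine Learning Research}
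3 (2002), 49--57.

\bibitem{CT} E.~Cosyn and N.~Thi\'ery, A practical procedure to build a knowledge
structure, {\em Journal of Mathematical Psychology} 44 (2000), 383--407.

\bibitem{Doignon} J.-P.~Doignon, Learning spaces, and how to build them, in:
{\em Formal Concept Analysis (ICFCA 2014)}, Springer, 2014, 1--14.

\bibitem{FD} J.-C.~Falmagne and J.-P.~Doignon, {\em Learning Spaces}, Springer, 2011.

\bibitem{FK} U.~Feige and R.~Krauthgamer, Finding and certifying a large hidden
clique in a semirandom graph, {\em Random Structures \& Algorithms} 16 (2000),
195--208.

\bibitem{FP} M.~Frazier and L.~Pitt, Learning from entailment: an application to
propositional Horn sentences, in: {\em Proceedings of ICML}, 1993, 120--127.

\bibitem{GKS} S.~A.~Goldman, M.~J.~Kearns, and R.~E.~Schapire, Exact identification
of read-once formulas using fixed points of amplification functions, {\em SIAM
Journal on Computing} 22 (1993), 705--726.

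\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, {\em Geometric
Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{GV} O.~Gu\'edon and R.~Vershynin, Community detection in sparse networks via
Grothendieck's inequality, {\em Probability Theory and Related Fields} 165 (2016),
1025--1049.

\bibitem{JSS} J.~Jackson, E.~Shamir, and C.~Shwartzman, Learning with queries
corrupted by classification noise, {\em Discrete Applied Mathematics} 92 (1999),
157--175.

\bibitem{Koppen} M.~Koppen, Extracting human expertise for constructing knowledge
spaces: an algorithm, {\em Journal of Mathematical Psychology} 37 (1993), 1--20.

\bibitem{KL} B.~Korte and L.~Lov\'asz, Shelling structures, convexity and a happy
end, in: {\em Graph Theory and Combinatorics}, Academic Press, 1984, 219--232.

\bibitem{SH} M.~Schrepp and T.~Held, A simulation study concerning the effect of
errors on the establishment of knowledge spaces by querying experts, {\em Journal of
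Mathematical Psychology} 39 (1995), 376--382.

\bibitem{Vershynin} R.~Vershynin, {\em High-Dimensional Probability}, Cambridge
University Press, 2018.

\bibitem{YHM} H.~Yoshikawa, H.~Hirai, and K.~Makino, A representation of antimatroids
by Horn rules and its application to educational systems, {\em Journal of
Mathematical Psychology} 77 (2017), 82--93; arXiv:1508.05465.

\end{thebibliography}

\end{document}
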